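\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\CB}{\mathcal B}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\Trans}{\mathrm{Trans}}
\newcommand{\PAC}{\mathrm{PAC}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\defn}[1]{\textbf{#1}}

\title{Realizable Sample Complexity Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

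\begin{document}
\maketitle

\begin{abstract}
The transductive sample complexity of a regression problem is determined by its finite projections. We show that this compactness cannot be made effective, even approximately, and even for classes about which every first-order question is decidable. From a Turing machine and an integer $d$, we construct a class of vector-valued predictors that depend polynomially on finitely many real parameters. The class can be written as a ReLU network of constant depth. If the machine runs forever, the class has realizable error rate $O(\log n/n)$, with an absolute constant. If the machine halts, every learner has error at least $1/2$ on $d$ points. Hence no algorithm approximates realizable sample complexity within any constant factor, in either the transductive or the PAC model. It also follows that hard finite projections obey no computable size bound, that no computable dimension characterizes the sample complexity of realizable vector-valued regression, and that the sample complexity of an explicit network is independent of ZFC. For scalar labels we prove uncomputability with a fixed gap. The agnostic error rates of all these classes are computable.
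\end{abstract}

\section{Introduction}

A compactness theorem promises that every failure has a finite witness, but it need not say how large the witness is. If a set of Wang tiles cannot tile the plane, then it cannot tile some finite square. Yet no computable function bounds the size of that square, and tileability is undecidable \citep{berger}. Whether compactness leads to an algorithm is thus a separate question.

We study this question for supervised learning. In the realizable transductive model, a class $\CH\subseteq\CY^\CX$ gives rise to the following game.
\begin{itemize}
\setlength\itemsep{0em}
\item[1.] An adversary picks $n$ points of $\CX$ and labels them by some $h\in\CH$.
\item[2.] The label of one point, chosen uniformly at random, is hidden.
\item[3.] The learner sees everything else and predicts the hidden label.
\end{itemize}
\citet{compact} proved that this game is compact for a wide family of losses, including every norm on $\R^k$. The optimal error for $\CH$ is the supremum of the optimal errors for its \emph{finite projections}, which consist of finitely many hypotheses restricted to finitely many points. For these losses, their theorem rules out the behavior found by \citet{emx}, in which all finite projections are easy and learnability depends on the size of the continuum.

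Now suppose that $\CH$ is a concrete parametric family, such as a ReLU network with real weights. By the theorem of \citet{tarski}, any question about a fixed number of its hypotheses that can be phrased with polynomial inequalities is decidable. In particular, one can compute its fat-shattering dimension, and the error of its hardest projection with $N$ hypotheses. By compactness, the latter converges to the error of $\CH$ as $N$ grows. One would like to know when to stop, or to have a computable dimension that gives the limit up to constants, as the VC dimension does for binary classification. We show that neither is possible.

\subsection{Contributions}

We work with \emph{polynomial classes}: the domain is finite, the labels lie in $[0,1]^k$, and each label is a polynomial function of $p$ parameters in $[0,1]$. Our main result, Theorem~\ref{thm:main}, turns a Turing machine $e$ and an integer $d$ into a polynomial class with $k=O(d)$, $p=O(d^3)$ and bounded degree. Its error rate $\xi$ satisfies
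\[
\xi(n)\le\frac{7\log_2(n+1)}{n}\ \text{ if $e$ runs forever},\qquad
\xi(n)\ge\min\Big\{\frac12,\frac{d-1}{2n}\Big\}\ \text{ if $e$ halts}.
\]
So no algorithm can tell whether a given class is nearly as easy as a class of VC dimension one or as hard as a class of VC dimension $d$. The same holds for constant-depth ReLU networks with shared weights (Appendix~\ref{app:relu}) and in the PAC model (Section~\ref{sec:pac}).

Section~\ref{sec:consequences} draws the consequences. Sample complexity cannot be approximated within a factor $o(k)$ or $o(p^{1/3})$. For every computable function $g$, there is a hard class of some description length $L$ whose projections with at most $g(L)$ hypotheses are all easy. No computable dimension bounds sample complexity from both sides, however loose the bounds, if they are to hold for all $k$. Finally, there is an explicit class for which ZFC does not decide between the two rates above. This independence is arithmetical, and so it is compatible with compactness.

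The unbounded gap uses a growing label dimension. For labels in $[0,1]$ with the absolute loss, Theorem~\ref{thm:scalar} shows that sample complexity is still uncomputable, with a small fixed gap in the error. Realizability is essential, since the agnostic error rate of every polynomial class is computable (Proposition~\ref{prop:agnostic}).

As in \citet{compact}, a learner is an arbitrary function. For real parameters our learner uses the axiom of choice, and we make no claim about learners required to be Borel. Theorem~\ref{thm:main} also holds when the parameters are restricted to be rational, and the learner is then an algorithm (Remark~\ref{rem:rational}).

The main difficulty is that error is an average. If the hypotheses simulate a machine step by step, then a single halting step changes the average by a vanishing amount. We instead encode halting by the existence of elements of finite order in circle groups whose addition is polynomial (Theorem~\ref{thm:tests}). Each pair of labels then encrypts information about the two points, using keys from these groups. Over a finite group the encryption is perfect. In the presence of an element of infinite order, the keys can be given sizes, and the holder of the larger key can decrypt up to two candidates. A system of parity constraints turns this leak into a learner.

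\subsection{Related Work}

Set-theoretic independence of learnability was shown by \citet{emx} for EMX learning and by \citet{bandit} for bandits. \citet{caro} and \citet{sterkenburg} proved that learnability is algorithmically undecidable for classes presented by programs. There the class itself can run a Turing machine, and even its VC dimension is uncomputable. Our classes have a decidable first-order theory. Their PAC sample complexity at fixed accuracy and confidence is $O(p)$ by the methods of \citet{gj}, so a gap polynomial in $p$ is the most one could hope to prove. We know of no earlier uncomputability result for the sample complexity of such classes.

The search for a dimension characterizing realizable regression goes back to \citet{simon}. \citet{attias} obtained a characterization by the $\gamma$-OIG dimension, which quantifies over finite subgraphs of unbounded size. The DS dimension of multiclass learning has the same feature \citep{ds,brukhim,pabbaraju}. Our results show that for vector-valued regression such an unbounded search cannot be avoided. They support the suggestion of \citet{dughmi} that compactness is weaker than the existence of a dimension in the usual sense. An analogous phenomenon, with a far harder proof, is the inapproximability of the finite-dimensional quantum value of a game \citep{mip}. We do not use that result.

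Several ingredients are borrowed. Placing information in the low-order digits of labels is an idea of \citet{blw}, and learning through short lists of labels is an idea of \citet{brukhim}. Our parity constraints are the nonlocal boxes of \citet{pr}. The failure of encryption over $\R$ reflects the nonamenability of affine actions on the plane, which also underlies the expanders of \citet{gg}. We use the classical greedy construction of a dominating set in a tournament, and the scalar construction adapts the folklore sum-or-difference hat puzzle. Recovering an exponent by letting its base approach $1$ is a familiar device in work on Hilbert's tenth problem; see, e.g., \citet{denef}.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\TT=\R/\Z$. All polynomials have rational coefficients, and $\|g\|$ is the sum of the absolute values of the coefficients of $g$. A \defn{constraint} is a polynomial equation or non-strict polynomial inequality. We identify a Turing machine with its index $e$, and always run it on the empty input.

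\subsection{Transductive Learning}

The label space is $\CY=[0,1]^k$ and the loss is $\ell(y,y')=\|y-y'\|_\infty$. A \defn{learner} $A$ maps labeled samples to functions $\CX\to\CY$. An \defn{instance} is a pair $(S,h)$ with $S=(x_1,\dots,x_n)\in\CX^n$ and $h\in\CH$. The error of $A$ on it is
\[
L^{\Trans}_{S,h}(A)=\frac1n\sum_{i\in[n]}\ell\big(A(S_{-i},h)(x_i),\,h(x_i)\big),
\]
where $(S_{-i},h)$ is the sample $(x_j,h(x_j))_{j\ne i}$.

\begin{definition}
The \defn{error rate} of $\CH$ is $\xi_\CH(n)=\inf_A\sup_{S\in\CX^n,\,h\in\CH}L^{\Trans}_{S,h}(A)$. Its \defn{sample complexity} $m_{\Trans,\CH}(\epsilon)$ is the least $m$ such that $\xi_\CH(n)\le\epsilon$ for all $n\ge m$. A \defn{finite projection} of $\CH$ is a finite subset of $\CH|_X$ for a finite $X\subseteq\CX$.
\end{definition}

We use two known results about this model.

\begin{theorem}[{\citealp[Theorem 3.3 and the proof of Theorem 3.6]{compact}}]\label{thm:compact}
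Fix $\epsilon>0$ and a set of instances. If every finite subset admits a learner with error at most $\epsilon$ on each of its instances, then so does the whole set.
\end{theorem}

\begin{theorem}[\citealp{hlw}]\label{thm:hlw}
Let $W$ be finite and let $\CB\subseteq\{0,1\}^W$ have VC dimension at most $r$. There is a rule for guessing each coordinate from the others that errs on at most $r$ coordinates of any member of $\CB$.
\end{theorem}

\subsection{Polynomial Classes}

\begin{definition}
A \defn{polynomial class} is described by finitely many constraints defining a set $\Theta\subseteq[0,1]^p$, together with polynomial maps $f_1,\dots,f_d\colon\Theta\to[0,1]^k$. Its domain is $[d]$, and its hypotheses are the functions $h_\theta(i)=f_i(\theta)$ for $\theta\in\Theta$. It is \defn{unconstrained} if $\Theta=[0,1]^p$.
\end{definition}

Algorithms receive a class through this description. We will use the decidability of the first-order theory of the ordered field $\R$ \citep{tarski}, and the Davis--Putnam--Robinson--Matiyasevich theorem in the following form.

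\begin{theorem}[see \citealp{matiyasevich}]\label{thm:mrdp}
There is an integer polynomial $P(e,N_1,\dots,N_\nu)$ such that machine $e$ halts if and only if $P(e,\cdot)$ has a root in the positive integers.
\end{theorem}

\section{Uncomputability of Learning}

Section~\ref{sec:tests} expresses halting through elements of finite order. Section~\ref{sec:vector} proves the main theorem, and Section~\ref{sec:consequences} derives its consequences for finite projections and dimensions. Sections~\ref{sec:scalar} to~\ref{sec:pac} treat scalar labels, agnostic learning and PAC learning.

\subsection{Circles and Torsion Tests}\label{sec:tests}

For $\lambda\in[0,1)$, define an increasing bijection $\varphi_\lambda$ of $[0,1]$ by
\[
\varphi_0(u)=u,\qquad\varphi_\lambda(u)=\frac{\ln(1-\lambda u)}{\ln(1-\lambda)}\quad(\lambda>0).
\]
We say that $u$ \defn{represents} the element $\ang{u}=\varphi_\lambda(u)+\Z$ of $\TT$, leaving $\lambda$ implicit. Each element of $\TT$ has a unique representative in $[0,1)$, which we call \defn{reduced}. Although $\varphi_\lambda$ is transcendental for $\lambda>0$, addition of representatives is polynomial.

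\begin{definition}
A \defn{gate} with inputs $u,u'$ and output $u''$ is the following pair of constraints, in which $\kappa$ is an auxiliary variable:
\[
\kappa(1-\kappa)=0,\qquad u+u'-\lambda uu'=u''+\kappa-\lambda u''\kappa.
\]
\end{definition}

\begin{lemma}\label{lem:gate}
Let $\lambda\in[0,1)$ and $u,u'\in[0,1]$. Every solution of the gate with $u''\in[0,1]$ has $\ang{u''}=\ang{u}+\ang{u'}$. Such a solution exists, and one may take $u''<1$ unless $u=u'=1$. The solution is rational if $\lambda,u,u'$ are.
\end{lemma}
\begin{proof}
For $\lambda>0$ the second constraint is equivalent to $(1-\lambda u)(1-\lambda u')=(1-\lambda u'')(1-\lambda\kappa)$. So for all $\lambda\in[0,1)$ and $\kappa\in\{0,1\}$ it says that $\varphi_\lambda(u)+\varphi_\lambda(u')=\varphi_\lambda(u'')+\kappa$. This gives the first two claims. The last holds because the constraint is linear in $u''$, with coefficient $1-\lambda\kappa\ne0$.
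\end{proof}

For a bit $\beta$ we have $\ang{\beta u}=\beta\ang{u}$. Therefore, if the $d$ binary digits of an integer $q$ are available as variables, then $O(d)$ gates compute $q\ang{u}$ by repeated doubling and adding.

\begin{definition}
A \defn{test} is a pair $(\lambda,\tau)\in[0,1]^2$. It \defn{passes} if $\lambda<1$ and $\varphi_\lambda(\tau)$ is rational. It \defn{fails} if $\lambda<1$ and $\varphi_\lambda(\tau)$ is irrational.
\end{definition}

If a test passes, then $\ang{\tau}$ generates a finite subgroup of $\TT$. If it fails, then some $\Q$-linear map $\R\to\R$ sends $1$ to $0$ and $\varphi_\lambda(\tau)$ to $1$. This map descends to a homomorphism
\begin{equation}\label{eq:chi}
\chi\colon\TT\to\R\quad\text{with}\quad\chi\ang{\tau}=1.
\end{equation}

\begin{theorem}\label{thm:tests}
There are constants $c,T$ and rational affine maps $\lambda_t,\tau_t\colon[0,1]^c\to[0,1]$, for $t\in[T]$, with the following property. From a machine $e$ one can compute a bounded number of constraints of bounded degree, defining a set $\Pi_e\subseteq[0,1]^c$, such that:
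\begin{itemize}
\setlength\itemsep{0em}
\item[1.] If $e$ halts, then at some rational $\pi\in\Pi_e$ all the tests $(\lambda_t(\pi),\tau_t(\pi))$ pass.
\item[2.] If $e$ runs forever, then at every $\pi\in\Pi_e$ one of these tests fails.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:tests}, and its idea is as follows. A test can demand that a number be rational, or that it be a rational power of another number. Together these force $\gamma=2^{-j}$ and $1-\mu=(1-\gamma)^N$ for positive integers $j$ and $N$. For small $\gamma$ the ratio $\mu/\gamma$ is very close to $N$, and approximate integers suffice to invoke Theorem~\ref{thm:mrdp}.

\subsection{Realizable Learning With Vector Labels}\label{sec:vector}

\begin{theorem}\label{thm:main}
From a machine $e$ and an integer $d\ge2$ one can compute an unconstrained polynomial class $\CH=\CH_{e,d}$ on $[d]$, with $k=O(d)$, $p=O(d^3)$ and degree $O(1)$, such that:
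\begin{itemize}
\setlength\itemsep{0em}
\item[1.] If $e$ halts, then $\xi_\CH(n)\ge1/2$ for $n\le d$, and $\xi_\CH(n)\ge(d-1)/(2n)$ for $n>d$.
\item[2.] If $e$ runs forever, then $\xi_\CH(n)\le7\log_2(n+1)/n$ for all $n$.
\end{itemize}
All implied constants are absolute.
\end{theorem}

\begin{proof}
\emph{The class.} Put $M=2^{d+3}$. We first list the parameters, all ranging over $[0,1]$, along with constraints that we would like them to satisfy.
\begin{itemize}
\item[(C1)] A point $\pi$, constrained to lie in $\Pi_e$.
\item[(C2)] A matrix $(\beta_{ij})_{i,j\in[d]}$ with diagonal $b_i=\beta_{ii}$. Its entries are constrained to be bits with $(\beta_{ij}-\beta_{ji})^2=b_ib_j$ for $i\ne j$. Equivalently,
\begin{equation}\label{eq:parity}
\beta_{ij}+\beta_{ji}\equiv b_ib_j\pmod 2.
\end{equation}
We identify row $i$ with the integer $q_i=\sum_j2^{j-1}\beta_{ij}$, called the \defn{tag} of $i$.
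\item[(C3)] For each $t\in[T]$ and each ordered pair $i\ne j$, a \defn{key} $y^t_{ij}$ and a \defn{ciphertext} $z^t_{ij}$. They come with the variables of $O(d)$ gates, using $\lambda=\lambda_t(\pi)$, which enforce
\begin{equation}\label{eq:cipher}
\ang{z^t_{ij}}=Mq_j\big(\ang{y^t_{ij}}+q_j\ang{\tau_t(\pi)}\big)+\ang{y^t_{ji}}
\end{equation}
whenever $\lambda_t(\pi)<1$. The last gate adds $y^t_{ji}$ and has output $z^t_{ij}$.
\end{itemize}
Replace each inequality $g\ge0$ by the equation $g=\|g\|s$, with a new parameter $s$. Let $v(\theta)$ be the sum of the squared residuals of all the equations, scaled to lie in $[0,1]$ on the unit cube. Then $v=0$ implies (C1) to (C3). Conversely, any solution of (C1) to (C3) extends to a zero of $v$, which is rational if the solution is.

For every $\theta$ in the unit cube, define
\[
h_\theta(i)=\Big(b_i,\ \frac{w_i}{dk}\Big),\qquad
w_i=\Big(\pi,\ (\beta_{ij})_{j\in[d]},\ (y^t_{ij},z^t_{ij})_{t\in[T],\,j\ne i},\ v,\ vb_1,\dots,vb_d\Big),
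\]
where $k-1$ is the length of $w_i$. The bounds on $k$, $p$ and the degree are immediate. A label reveals $w_i$ exactly, but predicting $(\hat b,0,\dots,0)$ at $i$ costs at most $|\hat b-b_i|+1/d$.

\medskip\noindent
\emph{The halting case.} Fix a rational $\pi\in\Pi_e$ at which all tests pass, and let $G_t\subseteq\TT$ be the finite group generated by $\ang{\tau_t(\pi)}$. Choose any matrix satisfying (C2), and let the keys $y^t_{ij}$ be any reduced representatives of elements of $G_t$. By Lemma~\ref{lem:gate}, this choice extends to a parameter with $v=0$ and reduced ciphertexts. Let $\CF\subseteq\CH$ be the finite nonempty set of hypotheses obtained in this way.

Fix $h\in\CF$ and $i\in[d]$. We claim that for each value of the bit $b_i$, exactly one member of $\CF$ has that bit and agrees with $h$ away from $i$. Indeed, \eqref{eq:parity} determines the rest of row $i$, and hence $q_i$. Equation \eqref{eq:cipher} for $z^t_{ji}$ then has a unique solution $\ang{y^t_{ij}}\in G_t$. Finally, the equation for $z^t_{ij}$ determines that ciphertext. No other instance of \eqref{eq:parity} or \eqref{eq:cipher} involves the quantities just chosen, which proves the claim.

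So for $h$ uniform on $\CF$, the bit $b_i$ is uniform and independent of all the other labels. Every learner therefore has expected loss at least $1/2$ at a point outside its training sample. For $n\le d$ take $S=(1,\dots,n)$, and for $n>d$ take $S=(1,\dots,d-1,d,\dots,d)$. This proves (1.).

\medskip\noindent
\emph{The non-halting case.} For each $\pi\in\Pi_e$, fix in advance a failing test $t$ and a homomorphism $\chi$ as in \eqref{eq:chi}. Consider a target $h_\theta$ with $v=0$. Write $Y_{ij}=\chi\ang{y^t_{ij}}$ and $Z_{ij}=\chi\ang{z^t_{ij}}$. Applying $\chi$ to \eqref{eq:cipher} gives an equation between real numbers,
\begin{equation}\label{eq:real}
Z_{ij}=Mq_j(Y_{ij}+q_j)+Y_{ji}.
\end{equation}
The label $h_\theta(i)$ determines $\pi$, $Y_{ij}$ and $Z_{ij}$, and hence the list
\[
\Lambda_{ij}=\big\{q\in\{0,\dots,2^d-1\}:\ |Z_{ij}-Mq(Y_{ij}+q)|\le|Y_{ij}|\big\}.
\]
Say that $i$ \defn{catches} $j$ if $q_j\in\Lambda_{ij}$.

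\begin{lemma}\label{lem:catch}
Each list $\Lambda_{ij}$ has at most two elements. Of any two distinct points, at least one catches the other.
\end{lemma}
\begin{proof}
By \eqref{eq:real}, $i$ catches $j$ whenever $|Y_{ji}|\le|Y_{ij}|$. This gives the second claim. For the first, write $Y=Y_{ij}$ and suppose that $q<q'$ both lie in $\Lambda_{ij}$. Then $M(q'-q)\,|Y+q+q'|\le2|Y|$, so
\[
|Y+q+q'|\le2|Y|/M\le|Y|/4.
\]
It follows that $|Y|\le\frac43(q+q')<M/3$, and thus that $|Y+q+q'|<2/3$. If the list contained $q<q'<q''$, then both $q+q'$ and $q'+q''$ would lie within $2/3$ of $-Y$. But they differ by at least $2$.
\end{proof}

Lists alone do not determine the bits $b_j$. The parity constraints, however, prevent short lists from supporting many bit patterns.

\begin{lemma}\label{Lemma:vc}
Let $W\subseteq[d]$, and let each $j\in W$ have a list $\Lambda_j$ of at most $L$ tags. Let $\CB\subseteq\{0,1\}^W$ consist of the diagonals $(b_j)_{j\in W}$ of all choices of rows $q_j\in\Lambda_j$ that satisfy \eqref{eq:parity} within $W$. Then $\CB$ has VC dimension at most $2L+1$.
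\end{lemma}
\begin{proof}
Suppose that $\CB$ shatters a set $V$ of size $r$. For each $b\in\{0,1\}^V$, fix a choice of rows realizing $b$. For $j\in V$ and $q\in\Lambda_j$, consider the function $\{0,1\}^V\to\mathbb F_2$ that indicates whether row $j$ equals $q$. There are at most $rL$ such functions. Their span contains each $\beta_{ij}$ with $i\in V$, so by \eqref{eq:parity} it contains the $\binom r2$ linearly independent monomials $b_ib_j$. Hence $\binom r2\le rL$.
\end{proof}

Given a set $X\subseteq[d]$ and an ordering of it, we \defn{scan} $X$ by going through its points in order and keeping each point that is not caught by a previously kept point.

\begin{lemma}\label{lem:scan}
Under a uniformly random ordering, the expected number of kept points is at most $\log_2(|X|+1)$.
\end{lemma}
\begin{proof}
Induct on $r=|X|$, the case $r=0$ being trivial. The first point is kept. Let $R$ be the number of other points that it does not catch. By Lemma~\ref{lem:catch}, $\mathbb E R\le(r-1)/2$. The remaining kept points are those kept by a scan of these $R$ points, whose order is uniform. By induction and Jensen's inequality, the expected total is at most
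\[
1+\mathbb E\log_2(R+1)\le1+\log_2\frac{r+1}{2}=\log_2(r+1).\qedhere
\]
\end{proof}

We now define the learner. Let $j$ be the test point. If $j$ occurs in the training sample, the learner copies its label. Otherwise it predicts $(\hat b_j,0,\dots,0)$. With no training data it takes $\hat b_j=0$, which meets the bound for $n=1$. If the training labels show that $v>0$, it recovers $\hat b_j=b_j$ by dividing $vb_j$ by $v$.

In the remaining case, let $X$ be the set consisting of $j$ and the training points. For each ordering of $X$, the learner makes a guess at $b_j$ as follows.
\begin{itemize}
\setlength\itemsep{0em}
\item[1.] Scan $X\setminus\{j\}$, and let $I_j$ be the set of kept points. This uses only training labels.
\item[2.] Put $W=X\setminus I_j$, and give each $l\in W$ the list $\Lambda_l=\bigcup_{i\in I_j}\Lambda_{il}$.
\item[3.] Form the class $\CB$ of Lemma~\ref{Lemma:vc}. Guess $b_j$ from $(b_l)_{l\in W\setminus\{j\}}$ by the lexicographically first rule satisfying Theorem~\ref{thm:hlw} for $\CB$.
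\end{itemize}
The prediction $\hat b_j$ is the average of these guesses over all orderings. Note that the learner ignores the order of its training sample.

Fix an instance $(S,h_\theta)$ of size $n\ge2$, and let $X$ be the set of points in $S$. Repeated points cost nothing, so we may assume $|X|\ge2$. It suffices to bound the sum over $j\in X$ of the loss at $j$ after training on $X\setminus\{j\}$. If $v>0$, this sum is at most $|X|/d\le1$.

Suppose then that $v=0$. Fix an ordering, and let $I$ be the set kept by a scan of all of $X$. If $j\notin I$, then deleting $j$ does not affect the scan, so $I_j=I$. Thus the same $W$, the same $\CB$ and the same rule are used for all $j\notin I$. Every point outside $I$ is caught by a point of $I$, so the true bits on $W$ form a member of $\CB$. The lists have size at most $2|I|$. By Lemma~\ref{Lemma:vc} and Theorem~\ref{thm:hlw}, at most $4|I|+1$ guesses outside $I$ are wrong, and hence at most $5|I|+1$ guesses in all.

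The quantity $|\hat b_j-b_j|$ is the fraction of orderings for which the guess at $j$ is wrong. By Lemma~\ref{lem:scan}, the total loss is therefore at most
\[
5\,\mathbb E|I|+1+\frac{|X|}{d}\ \le\ 5\log_2(n+1)+2\ \le\ 7\log_2(n+1).
\]
Dividing by $n$ proves (2.).
\end{proof}

The proof applies unchanged to the $\ell_1$ and Euclidean losses, since $w_i/(dk)$ has $\ell_1$ norm at most $1/d$.

\begin{remark}\label{rem:rational}
Theorem~\ref{thm:main} remains true when $\theta$ is restricted to be rational, and the learner can then be taken to be an algorithm. For (1.), Lemma~\ref{lem:gate} shows that $\CF$ uses only rational parameters. For (2.), the only ineffective steps were the choices of a failing test and of $\chi$. At a rational $\pi$, a test fails exactly when $0<\lambda<1$ and the rationals $1-\lambda$ and $1-\lambda\tau$ are multiplicatively independent. Factoring finds such a test. It also finds a rational combination $\psi$ of prime valuations with $\psi(1-\lambda)=0$ and $\psi(1-\lambda\tau)=1$. Then $\chi\ang{u}=\psi(1-\lambda u)$ is additive on the elements with rational representatives, which is all that \eqref{eq:real} requires.
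\end{remark}

\subsection{Finite Projections and Dimensions}\label{sec:consequences}

Call a class \defn{easy} if its error rate is at most $7\log_2(n+1)/n$ for all $n$. For $d\ge100$ an easy class has $\xi(d)<1/2$, so the two conclusions of Theorem~\ref{thm:main} exclude each other. An algorithm \emph{approximates} a quantity $m$ within a factor $\alpha$ if it always outputs a number in $[m,\alpha m]$.

\begin{corollary}\label{cor:approx}
For each $\epsilon\in(0,1/2)$ there is a constant $c_\epsilon>0$ such that, for every $d\ge2$, no algorithm approximates $m_{\Trans,\CH}(\epsilon)$ within a factor $c_\epsilon d$ on the classes $\CH_{e,d}$. In particular, no algorithm for unconstrained polynomial classes achieves a factor $o(k)$ or $o(p^{1/3})$.
\end{corollary}
\begin{proof}
The sample complexity of an easy class is at most a constant $C_\epsilon$, while that of $\CH_{e,d}$ exceeds $d$ if $e$ halts. An approximation within $d/C_\epsilon$ would thus decide the halting problem.
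\end{proof}

By Theorem~\ref{thm:compact}, every class that is not easy has a finite projection that is not easy. We next show that there is no computable bound on its size.

\begin{corollary}\label{cor:size}
Let $g\colon\N\to\N$ be computable and let $d\ge2$. There is an unconstrained polynomial class $\CH$ on $[d]$, with a description of some length $L$, such that $\xi_\CH(d)\ge1/2$ although every finite projection with at most $g(L)$ hypotheses is easy.
\end{corollary}
\begin{proof}
Given a polynomial class on $[d]$ and a number $N$, one can decide whether all its projections with at most $N$ hypotheses are easy. Indeed, memorization has error at most $d/n$, so only sample sizes $n<2^d$ matter. For each of these, the assertion quantifies over $N$ parameter vectors and finitely many predictions, and so Tarski's theorem applies.

Run this procedure on $\CH_{e,d}$ with $N=g(L)$. It accepts whenever $e$ runs forever. Since it cannot decide the halting problem, it also accepts for some $e$ that halts.
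\end{proof}

A dimension is meant to bound sample complexity from both sides. Even a very weak form of this requirement is incompatible with computability.

\begin{corollary}\label{cor:dimension}
No computable function $D$ from descriptions of unconstrained polynomial classes to nonnegative integers has both of the following properties.
\begin{itemize}
\setlength\itemsep{0em}
\item[1.] $D$ is bounded on the easy classes.
\item[2.] For each $r$, the quantity $m_{\Trans,\CH}(1/4)$ is bounded on the classes with $D(\CH)\le r$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $r$ be the bound in (1.), and let $d\ge2$ exceed the corresponding bound in (2.). Then $e$ halts if and only if $D(\CH_{e,d})>r$.
\end{proof}

By Tarski's theorem, this covers every dimension whose shattering condition is effectively given by polynomial inequalities among boundedly many hypotheses. The fat-shattering, scaled Natarajan and scaled graph dimensions, at rational scales, all have this form.

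\begin{corollary}\label{cor:zfc}
Suppose that ZFC is consistent, and let $d\ge100$. There is an explicit unconstrained polynomial class $\CH$ such that ZFC proves that either $\CH$ is easy or $\xi_\CH(d)\ge1/2$, but proves neither alternative.
\end{corollary}
\begin{proof}
The Rosser sentence for ZFC is independent of ZFC, and it asserts that an explicit machine $e$ runs forever \citep{rosser}. Take $\CH=\CH_{e,d}$, and note that Theorem~\ref{thm:main} is proved in ZFC.
\end{proof}

\subsection{Realizable Learning With Scalar Labels}\label{sec:scalar}

A label of $\CH_{e,d}$ stores separate keys for every other point. It is natural to ask whether uncomputability survives when each label is a single real number. It does, with a smaller gap and with constraints on the parameters.

\begin{theorem}\label{thm:scalar}
There is an absolute constant $n$ such that the following holds with $\eta=1/(216n)$. From a machine $e$ one can compute a polynomial class $\CH$ on $[n]$, with labels in $[0,1]$, such that:
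\begin{itemize}
\setlength\itemsep{0em}
\item[1.] If $e$ halts, then $\xi_\CH(n)\ge1/2-\eta$.
\item[2.] If $e$ runs forever, then $\xi_\CH(n')\le1/2-2\eta$ for all $n'\ge n$.
\end{itemize}
In particular, it is undecidable whether $m_{\Trans,\CH}(1/2-2\eta)\le n$.
\end{theorem}

The proof is in Appendix~\ref{app:scalar}. Each test receives three points, whose labels hide circle elements with $\pm\ang{u_1}\pm\ang{u_2}\pm\ang{u_3}=\ang{\tau}$. The signs are set by the leading bits of the labels. Over a finite group, any two labels reveal nothing about the third bit. Over $\R$, a prior with nearly this property would be nearly invariant under three shears of a plane, and we show that this is impossible. This gives a learner for each finite projection, and Theorem~\ref{thm:compact} gives one for the whole class.

\subsection{Agnostic Learning}\label{sec:agnostic}

In the agnostic case the adversary labels the $n$ points arbitrarily in $[0,1]^k$. The learner is charged its transductive error minus the least average loss of a hypothesis on the same labeled points. Write $\xi^{\mathrm{ag}}_\CH(n)$ for the minimax value. Here small changes to the class have small effects, and compactness is effective.

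\begin{proposition}\label{prop:agnostic}
Given a nonempty polynomial class $\CH$ and positive integers $n$ and $N$, one can compute $\xi^{\mathrm{ag}}_\CH(n)$ to within $2/N$.
\end{proposition}
\begin{proof}
Let $G=\{0,1/N,\dots,1\}^k$. Let $\CH'$ consist of the functions $[d]\to G$ within uniform distance $1/N$ of a member of $\CH$. Tarski's theorem computes $\CH'$. Exhaustive search then computes its agnostic error rate, with labels and predictions restricted to $G$.

On any labeled sample, the best-in-class losses of $\CH$ and $\CH'$ differ by at most $1/N$. A learner for $\CH$ becomes one for $\CH'$ by rounding its predictions, at a further cost of $1/(2N)$. A learner for $\CH'$ becomes one for $\CH$ by rounding the labels, which changes both its loss and the best-in-class loss by at most $1/(2N)$. So the two error rates differ by at most $2/N$.
\end{proof}

\subsection{PAC Learning}\label{sec:pac}

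Let $m_{\PAC,\CH}(\epsilon,\delta)$ be the least number of i.i.d.\ examples from which some learner attains true error at most $\epsilon$ with probability at least $1-\delta$, for every target in $\CH$ and every distribution on the domain. Our domains are finite, so no question of measurability arises in this definition.

\begin{corollary}
Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1/4$, and let $\CH=\CH_{e,d}$. If $e$ runs forever, then $m_{\PAC,\CH}(\epsilon,\delta)$ is bounded by a function of $\epsilon$ and $\delta$ alone. If $e$ halts, then it exceeds $d/2$. Hence Corollary~\ref{cor:approx} also holds for $m_{\PAC,\CH}(\epsilon,\delta)$, with a constant depending on $\epsilon$ and $\delta$.
\end{corollary}
\begin{proof}
Suppose that $e$ runs forever. The learner of Theorem~\ref{thm:main} ignores the order of its sample. By exchangeability, its expected true error on $n$ examples is at most $7\log_2(n+2)/(n+1)$, and Markov's inequality gives the first claim.

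Suppose that $e$ halts. Take the uniform distribution on $[d]$ and a uniformly random target from $\CF$. With at most $d/2$ examples, the test point is unseen with probability at least $1/2$, so the expected error is at least $1/4$. But an $(\epsilon,\delta)$-learner has expected error at most $\epsilon+\delta$.
\end{proof}

\section{Conclusion}

Finite projections determine the sample complexity of realizable regression, but we have shown that no algorithm can extract it from them, even approximately and even for polynomial classes. Several questions remain. We do not know whether sample complexity can be approximated within a constant factor for scalar labels, or more generally within a factor $O(k)$. Our networks are built for the reduction and use shared weights, so standard fully connected architectures may behave better. It would also be of interest to know whether uncomputability persists for real parameters when learners are required to be Borel.

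\appendix

\section{ReLU Networks}\label{app:relu}

By a \defn{ReLU class} we mean the set of functions computed by a feedforward network with ReLU hidden units and linear output units. Each weight is either a fixed rational number or one of $p$ parameters in $[0,1]$, and a parameter may be shared by several edges.

\begin{proposition}
From $e$ and $d$ one can compute a ReLU class of functions $\R\to[0,1]^k$, with depth $O(1)$, $k=O(d)$ and $p=O(d^3)$, that satisfies both conclusions of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
Let $f_1,\dots,f_d$ be the polynomial maps defining $\CH_{e,d}$. Put
\[
g_i(x)=\max\{0,\,1-2|x-i|\},\qquad h_\theta(x)=\sum_{i\in[d]}g_i(x)f_i(\theta).
\]
Two layers with fixed weights compute the $g_i$. A path of $r$ further units with weights $\theta_{l_1},\dots,\theta_{l_r}$ computes $\theta_{l_1}\cdots\theta_{l_r}g_i(x)$, since all these numbers are nonnegative. The output layer takes the required linear combinations. The depth is bounded because the degree is.

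The restriction of this class to $[d]$ is $\CH_{e,d}$, which gives the lower bounds. For the upper bound, note that at most one $g_i$ is nonzero at any $x$. If none is, the label is $0$. Otherwise the label is $f_i(\theta)$ multiplied by a known scalar in $(0,1]$. So the learner may treat $x$ as the point $i$ and rescale its prediction. Its total loss on $n$ points is at most $7\log_2(n+1)$.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:tests}}\label{app:tests}

\begin{proof}
Let $P$ be as in Theorem~\ref{thm:mrdp}, and let $D\ge1$ be its total degree. Put $P_e=P(e,\cdot)$ and $C=1+\|P_e\|$. A point $\pi$ has coordinates $r,\gamma,\sigma$ and $\mu_s,a_s$ for $s\in[\nu]$. Write $A=a_1\cdots a_\nu$, and let $\widetilde P_e(a)=A^DP_e(1/a_1,\dots,1/a_\nu)$, which is a polynomial in $a$. Define $\Pi_e$ by
\begin{gather}
|2r^2-1|\le\gamma,\qquad(1-\gamma)\sigma=\tfrac12,\qquad\mu_sa_s=\gamma\quad(s\in[\nu]),\label{eq:pi1}\\
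CD\,2^{D+2}\gamma\le A^{D+1},\qquad|\widetilde P_e(a)|\le\tfrac12A^D.\label{eq:pi2}
\end{gather}
The tests are
\[
(0,r),\qquad(0,\gamma),\qquad(1-\gamma,\sigma),\qquad\text{and}\qquad(0,\mu_s),\ \ (\mu_s,a_s)\quad(s\in[\nu]).
\]
When $\gamma$ and the $\mu_s$ lie in $(0,1)$, they ask for the rationality of
\[
r,\qquad\gamma,\qquad\frac{\ln(1/2)}{\ln\gamma},\qquad\mu_s,\qquad\frac{\ln(1-\gamma)}{\ln(1-\mu_s)}.
\]

Suppose that $e$ halts, and let $N$ be a root of $P_e$ in the positive integers. Put $\gamma=2^{-j}$ and $\mu_s=1-(1-\gamma)^{N_s}$. Determine $\sigma$ and $a_s$ by \eqref{eq:pi1}, and choose a rational $r\in[0,1]$ satisfying \eqref{eq:pi1}. All coordinates are rational and lie in $[0,1]$, and all tests pass. As $j\to\infty$ we have $a_s\to1/N_s$, so \eqref{eq:pi2} holds for large $j$. This proves (1.).

For (2.), suppose that no test fails at some $\pi\in\Pi_e$. We show that $e$ halts. Since $r$ is rational, $\gamma>0$. Then \eqref{eq:pi2} gives $A>0$ and $0<\gamma\le\mu_s\le\gamma/A\le1/2$. So every test has $\lambda<1$, and therefore every test passes.

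As $\gamma$ is rational and is a rational power of $2$, we have $\gamma=2^{-j}$ for an integer $j\ge1$. Next, $1-\mu_s=(1-\gamma)^{N_s}$ for a positive rational $N_s$. Let $l$ be the denominator of $N_s$ in lowest terms. Since $\mu_s$ is rational, $l$ divides every exponent in the prime factorization of $1-\gamma=(2^j-1)/2^j$. Thus the consecutive positive integers $2^j-1$ and $2^j$ are both $l$th powers, which forces $l=1$. So each $N_s$ is a positive integer.

Put $x_s=1/a_s\le1/A$. Then
\[
x_s=\frac{\mu_s}{\gamma}=\sum_{i=0}^{N_s-1}(1-\gamma)^i\ \in\ \big[(1-\mu_s)N_s,\ N_s\big].
\]
Hence $1\le x_s\le N_s\le2/A$ and $N_s-x_s\le\mu_sN_s\le2\gamma/A^2$. Changing the factors of each monomial one at a time, and then using \eqref{eq:pi2}, we obtain
\[
|P_e(N)-P_e(x)|\le CD\Big(\frac2A\Big)^{D-1}\frac{2\gamma}{A^2}\le\frac14.
\]
By \eqref{eq:pi2} we also have $|P_e(x)|\le1/2$. So the integer $P_e(N)$ is zero, and $e$ halts.
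\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

We begin with a lemma on the three-point puzzle over the reals. Let
\[
\Omega=\big\{(b,U)\in\{0,1\}^3\times\R^3:\ (-1)^{b_2}U_1+(-1)^{b_3}U_2+(-1)^{b_1}U_3=1\big\}.
\]

\begin{lemma}\label{lem:puzzle}
For every finitely supported distribution $Q$ on $\Omega$, there are rules guessing each $b_i$ from $(b_j,U_j)_{j\ne i}$ whose expected total number of mistakes is at most $3/2-1/72$.
\end{lemma}
\begin{proof}
Exactly two points of $\Omega$ share a given value of $(b_j,U_j)_{j\ne i}$, one for each value of $b_i$. Let $\iota_i$ be the involution exchanging them, and let $\Delta_i$ be the total variation distance between $Q$ and its image under $\iota_i$. Guessing the likelier of the two points errs with probability
\[
\frac12\sum_{\omega\in\Omega}\min\{Q(\omega),Q(\iota_i\omega)\}=\frac{1-\Delta_i}{2}.
\]
It therefore suffices to show that $\Delta_1+\Delta_2+\Delta_3\ge1/36$.

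Let $w_1,w_2,w_3$ be the three summands in the definition of $\Omega$, so that $w_1+w_2+w_3=1$. The first two involutions act on $w$ by
\[
\iota_1\colon w\mapsto(w_1+2w_3,\ w_2,\ -w_3),\qquad
\iota_2\colon w\mapsto(-w_1,\ w_2+2w_1,\ w_3).
\]
Hence $g=(\iota_2\iota_1)^2$ acts by the shear $w\mapsto(w_1+4w_3,\ w_2-4w_3,\ w_3)$.

By cyclic symmetry, we may assume that the set $E=\{|w_3|\ge\max(|w_1|,|w_2|)\}$ has $Q(E)\ge1/3$. On $E$ we have $w_3\ne0$ and $|w_1+4lw_3|\ge3|w_3|$ for every $l\ge1$. So $g^lE\cap E=\emptyset$, and the sets $E,gE,g^2E,g^3E$ are pairwise disjoint. Each application of $g$ changes the probability of a set by at most $2(\Delta_1+\Delta_2)$. Thus
\[
1\ge\sum_{l=0}^3Q(g^lE)\ge\frac43-12(\Delta_1+\Delta_2),
\]
which gives $\Delta_1+\Delta_2\ge1/36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Let $n=c+3T$, with $c$ and $T$ as in Theorem~\ref{thm:tests}. The domain consists of one \emph{public} point for each coordinate of $\pi$, and one \emph{triple} of points for each test. Each point $x$ has a bit $b_x$ and a number $u_x\in[0,1]$, and its label is
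\[
h(x)=b_x+(1-2b_x)\,\eta\,u_x.
\]
This label lies within $\eta$ of $b_x$, and it determines both $b_x$ and $u_x$. The numbers at the public points are constrained to form a point $\pi\in\Pi_e$. On the triple of test $t$, numbered $1,2,3$ with indices taken modulo $3$, we use gates with $\lambda=\lambda_t(\pi)$ to compute
\[
\sum_i\ang{(1-b_{i+1})u_i}\qquad\text{and}\qquad\ang{\tau_t(\pi)}+\sum_i\ang{b_{i+1}u_i},
\]
and we require the two outputs to be equal. When $\lambda_t(\pi)<1$, this enforces
\begin{equation}\label{eq:signs}
(-1)^{b_2}\ang{u_1}+(-1)^{b_3}\ang{u_2}+(-1)^{b_1}\ang{u_3}=\ang{\tau_t(\pi)}.
\end{equation}
Conversely, by Lemma~\ref{lem:gate}, the constraints can be met whenever the $u_i$ are reduced and satisfy \eqref{eq:signs}.

Suppose that $e$ halts, and fix a $\pi\in\Pi_e$ at which all tests pass. Let $\CF$ be the finite set of hypotheses with this $\pi$ whose numbers on each triple are reduced representatives of multiples of $\ang{\tau_t(\pi)}$. Given $h\in\CF$ and a point $x$, flip $b_x$. If $x$ lies in a triple, also solve \eqref{eq:signs} for $u_x$. This pairs off $\CF$ into hypotheses that agree away from $x$ and differ by at least $1-2\eta$ at $x$. Averaging over $\CF$, with $S$ listing the whole domain, gives $\xi_\CH(n)\ge1/2-\eta$.

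Suppose that $e$ runs forever, and first let $S=(1,\dots,n)$. Fix a finite $\CF\subseteq\CH$ and a prior on it. We describe a learner for this prior. At a public point it predicts $1/2$. At any other point it can read $\pi$, for which we fix a failing test $t$ and a homomorphism $\chi$ as in \eqref{eq:chi}. Outside the triple of $t$ it again predicts $1/2$. On that triple, the bits and the numbers $U_i=\chi\ang{u_i}$ form a point of $\Omega$, by \eqref{eq:signs}. There the learner uses the rules of Lemma~\ref{lem:puzzle} for the conditional distribution of this point given $\pi$. Its expected error is at most
\[
\frac1n\Big(\frac n2-\frac1{72}\Big)+\eta=\frac12-2\eta.
\]

On the instances $(S,h)$ with $h\in\CF$, a learner is specified by finitely many predictions in $[0,1]$, and its error is a continuous convex function of them. By the minimax theorem, a single learner has error at most $1/2-2\eta$ on all these instances. By Theorem~\ref{thm:compact}, some learner achieves this for all $h\in\CH$. Sorting the training sample extends the guarantee to all permutations of $S$.

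Every other sequence of length $n'\ge n$ contains a repeated point, so at most $n-1$ of its points occur exactly once. The learner can recognize such a sequence. It then copies the label of the test point if it is available, and predicts $1/2$ otherwise. Its error is at most $(n-1)/(2n)\le1/2-2\eta$.
\end{proof}

\end{document}
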